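\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\half}{\tfrac12}
\newcommand{\cM}{{\cal M}}
\newcommand{\cS}{{\cal S}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\qed}{\hfill$\square$}

\title{Sharp error bounds for least-action filtering\\ of a scalar linear diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-action filtering approximates a hidden path by the minimizer $u^*$ of an
action plus a zero-mean Gaussian process $G$ with a computable variance $V_t$.
We bound the error when the hidden process is a scalar Brownian motion with
drift or a stationary Ornstein--Uhlenbeck process. The negative log-likelihood
must be a sum or integral of convex functions of the current state, with third
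derivative bounded by a multiple of the second. When the hidden process is the
log-intensity of a point process, the posterior path can be coupled to $u^*+G$
with mean absolute error at most $3V_t$ at time $t$, and at most $2V_T$ at the
final time, for all data and all horizons. If the exposure may vary in time,
neither constant can be lowered. In the same model, no estimator of the
log-intensity has mean square error less than $1-8/(3\pi)$ times that of $u^*_t$,
or $1-\pi/4$ times at the final time, and these constants too are best
possible. For a coordinate of a two-dimensional hidden process, both kinds of
bound fail whatever the constant.
\end{abstract}

\section{Introduction.}\label{intro}
How far can a hidden path be from its least-action approximation? The method of
Rogers \cite{rogers} estimates a hidden diffusion $(u_t)_{0\le t\le T}$ by the
path $u^*$ which minimizes an action. It then expands the action to second order
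about $u^*$, and arrives at a description
\begin{equation}
u\approx u^*+G \label{approx}
\end{equation}
of the posterior, where $G$ is a zero-mean Gaussian process. Both $u^*$ and
$V_t=\var G_t$ are found from ordinary differential equations. No estimate of the
error in \eqref{approx} is given in \cite{rogers}, where a numerical check is
suggested instead.

The usual justification of a Gaussian approximation is not available here. The
unknown is a whole path, so the number of unknowns grows with the data. Also,
the data may be informative near $t$ and sparse elsewhere, so that the Taylor
expansion of the action is poor over most of the interval.

We show that for a class of scalar models neither difficulty matters. The class
is set out in Section \ref{setting}. Its leading member is the last example of
\cite{rogers}, a point process with log-Brownian intensity, where we write the
action for the log-intensity $u$. For this model the two sides of \eqref{approx}
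can be realized on one probability space so that
\[
u_t\le u^*_t+G_t,\qquad E\bigl[\,u^*_t+G_t-u_t\,\bigr]\le 3V_t
\qquad(0<t\le T).
\]
The fluctuations of $G_t$ have size $\sqrt{V_t}$, so a small computed variance at
time $t$ guarantees that the approximation is accurate there. Section
\ref{upper} proves this, and also places the posterior law of the intensity
between a gamma law and a log-normal law. Section \ref{sharp} gives examples,
with time-varying exposure, which show that the constants are exact.

Section \ref{lower} asks how much could be gained by using some other estimator
of the log-intensity. Mean square error can be reduced by a factor of at most
$3\pi/(3\pi-8)\approx6.61$, or $4/(4-\pi)\approx4.66$ at time $T$. Both factors
are approached in the constant-coefficient model. Section \ref{two} shows that
these results do not extend to the coordinates of a two-dimensional signal, and
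Section \ref{conc} concludes.

Gaussian approximation at the posterior mode is a standard tool for state-space
models \cite{DK,RMC}. Finite-sample bounds for it are proved in
\cite{HK,KGB,kats}. They concern the joint law, and are useful when the dimension
is small relative to the sample size; Katsevich \cite{kats} shows that such a
restriction is in general necessary. Koyama et al.\ \cite{KCSK} obtain errors
which are uniform in time for a recursive Laplace filter, asymptotically in a
large concentration parameter, and \cite{field} studies intensity estimation by
a perturbation expansion. Closest to our aim are the dimension-free bounds on
marginals of Cui, Liu and Tong \cite{CLT}. Their constant for graphical models
involves a global condition number of the Hessian, which is infinite for a
Poisson likelihood and in other cases can grow as the time grid is refined. Our
bounds involve only $V_t$ and two constants attached to the likelihood. Section
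\ref{lower} is related to the mean--mode inequality of Johnson and C.~A.~Rogers
\cite{JR}. Its extension through the representation of Olshen and Savage
\cite{OS} gives the factor $(n+1)^2$ for a log-concave posterior on $n$ time
points, and so gives nothing in continuous time.

\section{The setting.}\label{setting}
The following two assumptions are in force until the end of Section \ref{lower}.

\medskip\noindent
(H1) The hidden process is real-valued and solves
\[
du_s=(\alpha_s-\beta u_s)\,ds+\sigma\,dW_s,
\]
where $\alpha$ is continuous and deterministic, $\beta\ge0$ and $\sigma>0$. The
initial value is Gaussian or constant, is independent of $W$, and has
$\beta\var u_0\le\sigma^2$.

\medskip\noindent
(H2) For the data at hand the likelihood is proportional to $e^{-L(u)}$, where
\[
L(u)=\int\ell(s,u_s)\,\nu(ds)-\int u_s\,N(ds).
\]
Here $\nu$ is a finite measure and $N$ a finite signed measure on $[0,T]$. Each
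$\ell(s,\cdot)$ is convex and $C^3$, the functions $\ell,\ell',\ell''$ are
measurable and bounded on bounded sets, and for some constants $a,b\ge0$
\begin{equation}
-b\,\ell''\le\ell'''\le a\,\ell''. \label{sc}
\end{equation}

\medskip
Condition \eqref{sc} is a form of the self-concordance condition of Bach
\cite{bach}. Assumption (H1) covers Brownian motion with drift, and
Ornstein--Uhlenbeck processes which are stationary or start from a known point.
It implies that the prior covariance $C$ satisfies
\begin{equation}
0\le C(s,t)\le\min\{C(s,s),C(t,t)\}. \label{cov}
\end{equation}
Indeed $C(s,t)=e^{-\beta(t-s)}C(s,s)$ for $s\le t$. The inequality
$\beta C(t,t)\le\sigma^2$ persists in time, so $e^{\beta t}C(t,t)$, whose
derivative is $e^{\beta t}(\sigma^2-\beta C(t,t))$, is non-decreasing.

\medskip\noindent
{\bf Example 1.} We observe a point process $N$ with intensity $x_s\,\nu(ds)$,
where $x=e^u$ and $\nu$ is a known exposure. Then $\ell(s,u)=e^u$, so $a=1$ and
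$b=0$. Atoms of $\nu$ give Poisson counts at discrete times. Lebesgue exposure
with $dx=x(\sigma\,dW+\mu\,dt)$ is the model of \cite[Example 5]{rogers}.

\medskip\noindent
{\bf Example 2.} For binomial observations with log-odds $u_s$ we take
$\ell(s,u)=\log(1+e^u)$, and $a=b=1$.

\medskip\noindent
{\bf Example 3.} In the stochastic volatility model we observe, at discrete
times $s$, centred Gaussian variables with variance $e^{u_s}$. We take
$\ell(s,u)=e^{-u}$, so $a=0$ and $b=1$.

\medskip
The action is
\begin{equation}
S(u)=\frac{(u_0-\bar u_0)^2}{2C(0,0)}
+\int_0^T\frac{(\dot u_s-\alpha_s+\beta u_s)^2}{2\sigma^2}\,ds+L(u)
=\half\|u-\bar u\|_H^2+L(u), \label{action}
\end{equation}
where $\bar u$ is the prior mean and $H$ is the Cameron--Martin space. If
$C(0,0)=0$, the first term is read as the constraint $u_0=\bar u_0$. Since $L$ is
convex and continuous, $S$ has a unique minimizer $u^*$.

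The choice of coordinate matters. In \cite[Example 5]{rogers} the action is
written for $x$, which amounts to using $\mu$ in \eqref{action} where we have
$\alpha=\mu-\half\sigma^2$, and the prior density of $x_0$ where we have that of
$u_0$. Our results concern \eqref{action}. For the linear dynamics (H1) it agrees
up to a constant with the Onsager--Machlup functional; see \cite{DTA} for the
distinction in general.

Let $\gamma$ be the prior law of $u-\bar u$ on $C[0,T]$.

\begin{proposition}\label{centre}
The posterior law of $\xi=u-u^*$ is
\begin{equation}
\Pi(d\xi)\propto\exp\Bigl(-\int R(s,\xi_s)\,\nu(ds)\Bigr)\,\gamma(d\xi),
\label{Pi}
\end{equation}
where $R(s,z)=\ell(s,u^*_s+z)-\ell(s,u^*_s)-z\ell'(s,u^*_s)\ge0$.
\end{proposition}

\noindent{\sc Proof.} The first-order condition is
$\langle u^*-\bar u,\xi\rangle_H=-DL(u^*)\xi$ for $\xi\in H$. The right side is a
continuous linear functional on $C[0,T]$, so it is the Wiener integral associated
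with $u^*-\bar u$. By the Cameron--Martin theorem, the prior law of $u-u^*$ has
density proportional to $\exp(DL(u^*)\xi)$ with respect to $\gamma$. Now multiply
by $e^{-L(u^*+\xi)}$. \qed

\medskip
Put $\lambda(ds)=\ell''(s,u^*_s)\,\nu(ds)$. For real $\kappa$ define
\begin{equation}
g_\kappa(z)=\frac{e^{\kappa z}-1-\kappa z}{\kappa^2},\qquad
\Pi_\kappa(d\xi)\propto\exp\Bigl(-\int g_\kappa(\xi_s)\,\lambda(ds)\Bigr)\,\gamma(d\xi),
\label{Pik}
\end{equation}
with $g_0(z)=\half z^2$. In Example 1 we have $\Pi=\Pi_1$. In every case $\Pi_0$
is the Gaussian law whose precision is the second variation of $S$ at $u^*$. This
is the law of the process $G$ in \eqref{approx}, and $V_t$ denotes its variance
at time $t$. For instance, in Example 1 with $\beta=0$ and Lebesgue exposure, the
equations of \cite{rogers} become
\[
\dot\theta_t=\sigma^2\theta_t^2-e^{u^*_t},\quad\theta_T=0,\qquad
\dot V_t=\sigma^2(1-2\theta_tV_t),\quad V_0=C(0,0).
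\]
For $0<t\le T$ we write $p$ and $p_\kappa$ for the densities of $\xi_t$ under
$\Pi$ and $\Pi_\kappa$, and we set
\[
d=3\quad\text{if }t<T,\qquad d=2\quad\text{if }t=T.
\]

\subsection*{Reduction to a grid.}
Take a finite grid containing $0$, $t$ and $T$. In the exponent of \eqref{Pi} or
\eqref{Pik}, replace $\xi_s$ by its value at the last grid point not after $s$.
The exponent becomes $-\sum_jR_j(\xi_{s_j})$ with $R_j\ge0$. For $\Pi_\kappa$ we
have $R_j=\lambda_jg_\kappa$, where $\lambda_j$ is the $\lambda$-mass of the
$j$th cell.

Let $\phi_\tau$ be the $N(0,\tau)$ density. Under $\gamma$, given $\xi_t$, the grid
values on the two sides of $t$ form independent Markov chains running outwards
from $t$. Each step has a transition density $\phi_\tau(y-cz)$ from $z$ to $y$,
with $\tau>0$ and, by \eqref{cov}, $0<c\le1$. (If $C(0,0)=0$ we omit the grid
point $0$, where $\xi_0=0$.) So, with $t=s_i$, the density of $\xi_t$ in the grid
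model is proportional to
\begin{equation}
\exp\Bigl(-\frac{z^2}{2C(t,t)}-R_i(z)\Bigr)\prod_{l=1}^{d-1}m_l(z). \label{prod}
\end{equation}
There is one factor $m_l$ for each side of $t$. It is built from the constant
function $1$ by finitely many operations of the forms
\begin{equation}
m\mapsto e^{-R_j}m,\qquad m\mapsto m*\phi_\tau,\qquad m\mapsto m(c\,\cdot).
\label{ops}
\end{equation}
For $\Pi_0$ every such function is a multiple of $e^{-Pz^2/2}$, and the three
operations act as
\begin{equation}
P\mapsto P+\lambda_j,\qquad P\mapsto\frac P{1+\tau P},\qquad P\mapsto c^2P.
\label{ric}
\end{equation}
If $P_l$ are the resulting values, the variance $V$ of $\xi_t$ in the Gaussian
grid model is given by
\begin{equation}
V^{-1}=C(t,t)^{-1}+\lambda_i+\textstyle\sum_lP_l. \label{Vgrid}
\end{equation}

Now let the mesh tend to zero. The weights lie in $(0,1]$ and converge for every
continuous path. Hence the grid laws converge in total variation. Conditioning on
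$\xi_t$ shows that the densities \eqref{prod}, once normalized, converge pointwise
under a common Gaussian bound. Their moments therefore converge, and $V\to V_t$.

\subsection*{Comparison.}
For positive functions write $f\preceq g$ if $f/g$ is non-increasing. This is the
likelihood-ratio order, and we use some of its classical properties
\cite{karlin}. For probability densities it implies stochastic order. Since the
densities cross once, their total variation distance
$\TV(f,g)=\half\int|f-g|$ is then the largest gap between their distribution
functions. The order is preserved by products and by dilations. It is also
preserved by convolution with $\phi_\tau$, because
$(f*\phi_\tau)(x)/(g*\phi_\tau)(x)$ is the mean of $f/g$ under the density
proportional to $g(y)\phi_\tau(x-y)$, which increases stochastically with $x$.

\begin{proposition}\label{compare}
We have $p_a\preceq p\preceq p_{-b}$ and $p_a\preceq p_0\preceq p_{-b}$. Moreover,
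processes $\underline\xi,\xi,G,\overline\xi$ with laws $\Pi_a,\Pi,\Pi_0,\Pi_{-b}$
can be constructed together so that $\xi$ and $G$ both lie between
$\underline\xi$ and $\overline\xi$ at all times. If $b=0$ we can take
$\overline\xi=G$.
\end{proposition}

\noindent{\sc Proof.} See Appendix \ref{app}.

\section{The error of the second-order analysis.}\label{upper}
The data are fixed and arbitrary, and expectations involving $u$ are posterior
expectations.

\begin{theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}. The posterior path $u$ and the Gaussian process
$G$ can be coupled so that, for every $t\in(0,T]$,
\begin{equation}
E\,|u_t-u^*_t-G_t|\le d\,(a+b)\,V_t. \label{W1}
\end{equation}
If $b=0$ then $u\le u^*+G$ in this coupling. Furthermore
\begin{equation}
-d\,a\,V_t\le Eu_t-u^*_t\le d\,b\,V_t, \label{bias}
\end{equation}
and the posterior law of $u_t$ is within total variation distance
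$d\,(a+b)\sqrt{V_t}$ of $N(u^*_t,V_t)$.
\end{theorem}

\begin{theorem}\label{sandwich}
Assume {\rm(H1)} and {\rm(H2)}. The posterior density $p$ of $u_t-u^*_t$ satisfies
\begin{equation}
\exp\Bigl(-\frac{g_a(z)}{V_t}-\frac{d-1}2\,az\Bigr)\preceq p(z)\preceq
\exp\Bigl(-\frac{g_{-b}(z)}{V_t}+\frac{d-1}2\,bz\Bigr). \label{sw}
\end{equation}
In Example 1, if $V_t<2/d$, the ratio $x_t/e^{u^*_t}$ is stochastically larger than
a gamma variable with shape $V_t^{-1}-\half(d-1)$ and scale $V_t$, and
stochastically smaller than $e^{G_t}$. In that case
\begin{equation}
0\le u^*_t-Eu_t\le-\log\bigl(1-\half dV_t\bigr). \label{small}
\end{equation}
\end{theorem}

\noindent{\sc Remarks.} (i) Theorem \ref{sandwich} gives credible intervals for
the intensity with guaranteed posterior probability. Take the lower endpoint from
the gamma law and the upper endpoint from the log-normal law.

\noindent
(ii) For a single Poisson count $n\ge1$ and a flat prior on $u$, we have $V=1/n$
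and $u^*-Eu=\log n-\psi(n)$, where $\psi$ is the digamma function. It is classical
that this is less than $V$ and asymptotic to $\half V$. So \eqref{bias} and
\eqref{small} say that the whole past of the path can add at most one more such
term, and the whole future another.

\medskip
For the proofs it will be enough to study $\Pi_1$. We look for bounds on
$-m'/m$ which survive the operations \eqref{ops}, with a parameter that follows
the Gaussian recursion \eqref{ric} exactly. Let
\[
k(z)=\frac{e^z-1}z=\int_0^1e^{yz}\,dy,
\]
a positive increasing function. For $P\ge0$, let $\cM_P$ consist of the positive
$C^1$ functions $m$ such that $m$ and $m'$ are bounded, $v=-m'/m$ is bounded
below, and
\begin{align}
v(z)&\le P(e^z-1)+\half&&(z\in\R), \tag{A}\\
v(z)&\le 1/(2-z)&&(z\le0), \tag{B}\\
v(z)&\le P(e^z-1)+k(z)&&(z\le0). \tag{C}
\end{align}
Clearly $1\in\cM_0$. The inequality in (C) also holds for $z>0$, by (A). Bound
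(A) will give Theorem \ref{sandwich} and (C) will give Theorem \ref{main}; (B) is
needed to propagate (C).

\begin{lemma}\label{inv}
Let $m\in\cM_P$, $\lambda_0\ge0$, $0<c\le1$ and $\tau>0$. Then
\[
e^{-\lambda_0g_1}m\in\cM_{P+\lambda_0},\qquad m(c\,\cdot)\in\cM_{c^2P},\qquad
m*\phi_\tau\in\cM_{P/(1+\tau P)}.
\]
\end{lemma}

\noindent{\sc Proof.} The first operation adds $\lambda_0(e^z-1)$ to $v$. This term
is bounded below, and is non-positive for $z\le0$, so the first claim holds. The
second operation replaces $v(z)$ by $cv(cz)$. Convexity gives
$e^{cz}-1\le c(e^z-1)$, and for $z\le0$ we have $c/(2-cz)\le1/(2-z)$ and
$ck(cz)\le k(z)$. This proves the second claim.

For the third, put $P_\tau=P/(1+\tau P)$ and
$v(\tau,z)=-\partial_z\log(m*\phi_\tau)(z)$. This is an average of the values of
$-m'/m$, so it has the same lower bound. We check (A), (B) and (C) in turn.

\medskip\noindent
{\em Bound {\rm(A)}.} Let $F(z)=\exp(-Pg_1(z)-\half z)$. Then (A) for $m$ says that
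$F\preceq m$, so $F*\phi_\tau\preceq m*\phi_\tau$. Hence
\begin{equation}
v(\tau,x)\le-\frac{(F'*\phi_\tau)(x)}{(F*\phi_\tau)(x)}=P(Ee^Y-1)+\half,
\label{vY}
\end{equation}
where $Y$ has density proportional to $F(y)\phi_\tau(x-y)$. Let $y_0$ solve
$y_0+\tau P(e^{y_0}-1)=x$, and put $M=e^{y_0}$. Expanding about $y_0$, we find that
$Y-y_0$ has density proportional to
\[
e^{-w/2}\,e^{-PMg_1(w)}\,\phi_\tau(w).
\]
So $Ee^{Y-y_0}-1$ has the sign of
$\int\sinh(w/2)\,e^{-PMg_1(w)}\phi_\tau(w)\,dw$. This integral is at most zero,
because $g_1(w)\ge g_1(-w)$ for $w>0$. Thus $Ee^Y\le M$. Also
\[
e^x=Me^{\tau P(M-1)}\ge M+\tau PM(M-1)\ge M+\tau P(M-1),
\]
which says that $P(M-1)\le P_\tau(e^x-1)$. With \eqref{vY}, this proves (A).

\medskip\noindent
{\em A maximum principle.} The function $v(\tau,z)$ is continuous for $\tau\ge0$,
and by (A) it is bounded on $z\le0$, with $v(\tau,0)\le\half$. By the Hopf--Cole
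transformation it solves Burgers' equation $\mathcal Bv=0$ for $\tau>0$, where
\[
\mathcal Bv=\partial_\tau v+v\,\partial_zv-\half\partial_z^2v.
\]
Let $\bar v$ be a smooth bounded function on $\{\tau\ge0,\,z\le0\}$ with
$\partial_z\bar v\ge0$. Suppose that $v\le\bar v$ when $\tau=0$ and when $z=0$, and
that $\mathcal B\bar v\ge0$ at every point where $v>\bar v$. We claim that
$v\le\bar v$ throughout.

To see this, put $D=v-\bar v$ and
$\mathcal L=\partial_\tau+v\,\partial_z-\half\partial_z^2$. Where $D>0$ we have
\[
\mathcal LD=-D\,\partial_z\bar v-\mathcal B\bar v\le0.
\]
The function $\rho=(1+\sup_{z\le0}|v|)\tau+\sqrt{1+z^2}$ has $\mathcal L\rho>0$. If
$D$ were positive at a point with $\tau=\tau_0$, then for small $\varepsilon>0$ the
function $D-\varepsilon\rho$ would attain a positive maximum on
$[0,\tau_0]\times(-\infty,0]$, at a point with $\tau>0$ and $z<0$. At that point
$\mathcal L(D-\varepsilon\rho)\ge0$, a contradiction.

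\medskip\noindent
{\em Bound {\rm(B)}.} Apply the maximum principle to $\bar v=1/(2-z)$, which has
$\mathcal B\bar v=0$ and equals $\half$ at $z=0$.

\medskip\noindent
{\em Bound {\rm(C)}.} Take $\bar v=P_\tau(e^z-1)+k(z)$, which equals $1$ at $z=0$.
Write $z=-r$ and $q=P_\tau(1-e^{-r})\ge0$. Since $\partial_\tau P_\tau=-P_\tau^2$,
\begin{equation}
\mathcal B\bar v=q\,\Bigl\{q-k'-\frac{\half-k}{e^r-1}\Bigr\}+\bigl(kk'-\half k''\bigr).
\label{res}
\end{equation}
Here $k$ and its derivatives are evaluated at $-r$. Appendix \ref{app} verifies
that for $r>0$
\begin{equation}
kk'-\half k''\ge0,\qquad k-\frac1{2+r}\ge k'+\frac{\half-k}{e^r-1}.
\label{elem}
\end{equation}
At a point where $v>\bar v$, bound (B) gives $k-q=\bar v<1/(2+r)$, that is,
$q>k-1/(2+r)$. By \eqref{elem}, both terms of \eqref{res} are then non-negative.
The maximum principle gives (C). \qed

\medskip\noindent
{\sc Proof of Theorems \ref{main} and \ref{sandwich}.} Consider the grid version
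of $\Pi_1$, and let $v$ be minus the logarithmic derivative of the density
\eqref{prod}. By Lemma \ref{inv}, $m_l\in\cM_{P_l}$ with the same $P_l$ as in
\eqref{Vgrid}. Since $z\le e^z-1$, it follows that
\begin{equation}
v(z)\le\frac{e^z-1}V+(d-1)\min\{\half,k(z)\}\qquad(z\in\R). \label{score}
\end{equation}
Let $f=1/k$. It is positive and decreasing, and $f(z)=f(-z)-z$, so $f'\ge-1$. The
density and its derivative have Gaussian tails. Integration by parts and
\eqref{score} therefore give
\[
-1\le Ef'(\xi_t)=E\bigl[f(\xi_t)v(\xi_t)\bigr]\le\frac{E\xi_t}V+d-1.
\]
Let the mesh tend to zero, here and in the likelihood-ratio ordering given by the
choice $\half$ in \eqref{score}. We obtain
\begin{equation}
\int z\,p_1(z)\,dz\ge-dV_t,\qquad
\exp\Bigl(-\frac{g_1(z)}{V_t}-\frac{d-1}2\,z\Bigr)\preceq p_1(z). \label{one}
\end{equation}

For $\kappa\ne0$, the law of $\kappa\xi$ under $\Pi_\kappa$ has the form $\Pi_1$. The
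prior is scaled by $|\kappa|$, which preserves (H1); $\lambda$ becomes
$\lambda/\kappa^2$; and $V_t$ becomes $\kappa^2V_t$. Apply \eqref{one} with
$\kappa=a$ and $\kappa=-b$, the case $\kappa=0$ being trivial. In the notation of
Proposition \ref{compare} this gives
\begin{equation}
E\underline\xi_t\ge-daV_t,\qquad E\overline\xi_t\le dbV_t, \label{means}
\end{equation}
and, since $p_a\preceq p\preceq p_{-b}$, it also gives \eqref{sw}. Now
\eqref{bias} follows, and so does \eqref{W1}, because
$|\xi_t-G_t|\le\overline\xi_t-\underline\xi_t$.

In Example 1, the left side of \eqref{sw} is proportional to the density of the
logarithm of the stated gamma variable. That logarithm has mean
$\psi(V_t^{-1}-\half(d-1))+\log V_t$. The standard inequality
$\psi(y)>\log(y-\half)$, valid for $y>\half$, gives \eqref{small}.

It remains to bound the total variation distance. Let $\phi$ and $\Phi$ be the
standard normal density and distribution function. Suppose that a density
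$h\preceq\phi$ has distribution function $J$ and mean $-\mu_0$. Then $J-\Phi$ is a
concave function of $\Phi$, vanishing at both ends, with maximum
$\Delta=\TV(h,\phi)$ attained at some point $y$. Hence
\[
\mu_0=\int(J-\Phi)\ge\Delta\Bigl\{\int_{-\infty}^y\frac{\Phi}{\Phi(y)}
+\int_y^\infty\frac{1-\Phi}{1-\Phi(y)}\Bigr\}
=\frac{\Delta\,\phi(y)}{\Phi(y)(1-\Phi(y))}\ge\frac{4\Delta}{\sqrt{2\pi}}.
\]
The last step is $(2\Phi(y)-1)^2\ge1-e^{-y^2/2}$, which compares the Gaussian
measures of a square and its inscribed disc. Put $\Delta_1=\TV(p_a,p_0)$ and
$\Delta_2=\TV(p_{-b},p_0)$. After scaling, \eqref{means} gives
\[
\Delta_1+\Delta_2\le\tfrac14\sqrt{2\pi}\,d\,(a+b)\sqrt{V_t}.
\]
Since $p_a\preceq p\preceq p_{-b}$, comparison of distribution functions shows that
$\TV(p,p_a)$ and $\TV(p,p_{-b})$ are each at most $\Delta_1+\Delta_2$. Therefore
\[
\TV(p,p_0)\le\Delta_1+\Delta_2+\min\{\Delta_1,\Delta_2\}\le\tfrac32(\Delta_1+\Delta_2),
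\]
and $\frac38\sqrt{2\pi}<1$. \qed

\section{Extremal examples.}\label{sharp}
Whatever zero-mean process $G$ is used, and however it is coupled to $u$, the left
side of \eqref{W1} is at least $|Eu_t-u^*_t|$. The next result therefore limits
every approximation of the form \eqref{approx}.

\begin{theorem}\label{opt}
Consider Example 1 with $u$ a Brownian motion. Take suprema over $\sigma$, $T$,
the exposure and the data, with either $t=T$ (so $d=2$) or $0<t<T$ (so $d=3$).
Then
\[
\sup\frac{u^*_t-Eu_t}{V_t}=d,\qquad
\lim_{\eta\downarrow0}\ \sup_{V_t\le\eta}\frac{u^*_t-Eu_t}{V_t}=\frac d2.
\]
In particular, $d$ in \eqref{W1} and \eqref{bias}, and $\half(d-1)$ in \eqref{sw},
cannot be replaced by smaller numbers. There is also a family of such models along
which $V_t\to0$ and $\TV(p,p_0)/\sqrt{V_t}$ is bounded away from zero.
\end{theorem}

\noindent{\sc Proof.} The upper bounds are \eqref{bias} and \eqref{small}. A smaller
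constant in \eqref{sw} would lower the constant $\half d$ in \eqref{small}, so the
claim about \eqref{sw} follows from the second equality.

For the lower bounds, note that every finite measure $\lambda$ can occur in
\eqref{Pik}. Take $\bar u=0$, suppose that no events are observed, and set
\[
u^*_s=-\int C(s,s')\,\lambda(ds'),\qquad\nu(ds)=e^{-u^*_s}\lambda(ds).
\]
Then $u^*$ satisfies the first-order condition for this exposure, and
$e^{u^*}\nu=\lambda$. It is therefore enough to choose $\sigma$ and $\lambda$, which
Examples 4 and 5 do.

In both, $w$ is a standard Brownian motion started at $0$. We shall need its law
given $\max_{[0,T]}w<\delta$. Let $\Psi(r)=\Pr(|w_{T-t}|<r)$. By the reflection
principle, the conditional density of $-w_t$ is proportional to
\[
\{\phi_t(r)-\phi_t(r+2\delta)\}\,\Psi(r+\delta)\qquad(r>-\delta).
\]
As $\delta\downarrow0$ the normalized density converges, under a Gaussian bound, to
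a multiple of
\begin{equation}
r\,\phi_t(r)\,\Psi(r)\qquad(r>0). \label{meander}
\end{equation}
This is a marginal of the Brownian meander \cite{DIM}.

\medskip\noindent
{\bf Example 4.} Let $\xi=\sigma w$ under the prior, and let $\lambda$ be
$e^{-\sigma\delta}\,ds$ plus an atom of mass $M/\sigma$ at $t$. The atom alone
ensures that $V_t\le\sigma/M$. Since $E\xi_t\le0$,
\[
-E\xi_t/V_t\ge E(-Mw_t).
\]
As $\sigma\to\infty$, the weight $\exp(-\int g_1(\sigma w_s)\,\lambda(ds))$ converges
boundedly and almost surely to
\[
e^{Mw_t}\,1\{w_t<0,\ \max\nolimits_{[0,T]}w<\delta\}.
\]
Next let $\delta\downarrow0$. The density of $-w_t$ becomes a multiple of
\eqref{meander} times $e^{-Mr}$. The function \eqref{meander} is bounded by a
multiple of $r^{d-1}$, and is asymptotic to one as $r\downarrow0$. So as
$M\to\infty$ the mean of $-Mw_t$ tends to that of the gamma law with shape $d$ and
scale $1$, which is $d$. This proves the first equality.

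\medskip\noindent
{\bf Example 5.} Again let $\xi=\sigma w$, but now take
$\lambda=\sigma^{-2}\rho$ for a fixed measure $\rho$, and let $\sigma\downarrow0$. The
weight is $\exp(-\int g_\sigma(w_s)\,\rho(ds))$. At $\sigma=0$ it defines a Gaussian
law for $w$, with expectation $E_0$ and covariance $K$, and
$V_t=\sigma^2K(t,t)$. We have $\partial_\sigma g_\sigma(w)=w^3/6$ at $\sigma=0$, and
$|\partial_\sigma g_\sigma(w)|\le|w|^3e^{|w|}$ for $|\sigma|\le1$. So we may
differentiate under the integral sign, to get
\begin{equation}
-\frac{E\xi_t}{V_t}\to\frac{\int E_0[w_tw_s^3]\,\rho(ds)}{6K(t,t)}
=\frac12\int h_sK(s,s)\,\rho(ds),\qquad h_s=\frac{K(t,s)}{K(t,t)}. \label{pert}
\end{equation}

Write $y=1+|s-t|$. For $\theta>0$, let $\rho$ be $\theta(\theta+1)y^{-2}\,ds$ plus an
atom of mass $M$ at $t$. The atom contributes $MK(t,t)$ to the last integral in
\eqref{pert}, and this tends to $1$ as $M\to\infty$.

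On each side of $t$, the function $h$ solves $\ddot h=\theta(\theta+1)y^{-2}h$ with
$h_t=1$, and with $h_0=0$ on the left or $\dot h_T=0$ on the right. It does not
depend on $M$. The Green function of this equation, with a Dirichlet condition at
$t$, gives
\[
K(s,s)\ge\var_0(w_s\mid w_t)=h_s^2\,\Bigl|\int_t^sh^{-2}\Bigr|.
\]
Now $h$ is a combination of $y^{-\theta}$ and $y^{\theta+1}$. Let $t\to\infty$, with
$T=t$ or $T=2t$. Then $h\to y^{-\theta}$ locally uniformly in $y$. By Fatou's lemma,
each side of $t$ contributes in the limit at least
\[
\int_1^\infty y^{-3\theta}\;\frac{y^{2\theta+1}-1}{2\theta+1}\;
\frac{\theta(\theta+1)}{y^2}\,dy=\frac{\theta+1}{3\theta+1}.
\]
This tends to $1$ as $\theta\downarrow0$. There are $d-1$ sides, so \eqref{pert} can
be made as close to $d/2$ as we wish. This proves the second equality.

Finally, for any one such $\rho$, the same differentiation gives
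\[
\Pr(\xi_t<0)=\frac12-\frac\sigma6\int E_0\bigl[w_s^3\,;\,w_t<0\bigr]\,\rho(ds)+o(\sigma).
\]
The integral is negative because $h_s>0$ for $s>0$. So $\TV(p,p_0)$ is at least a
constant times $\sigma$ for small $\sigma$, which proves the last claim. \qed

\section{Relationship to other estimators.}\label{lower}
A particle filter with enough particles would approximate the posterior mean
instead of $u^*$. The next theorem gives the largest possible benefit of that, or
of any other method, in the point-process model.

\begin{theorem}\label{mse}
In Example 1 under {\rm(H1)}, for all data and every estimator $\hat u_t$,
\begin{equation}
E(u_t-\hat u_t)^2\ge c_d\,E(u_t-u^*_t)^2,\qquad
c_2=1-\frac\pi4,\quad c_3=1-\frac8{3\pi}. \label{lb}
\end{equation}
Here the expectations are conditional on the data. Neither constant can be
increased, even for Lebesgue exposure and a log-Brownian intensity with constant
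coefficients and known initial value.
\end{theorem}

\noindent{\sc Proof.} Let $\cS$ be the class of finite functions on $(0,\infty)$ of
the form $f(r)=\int_{[0,\infty)}e^{-\theta r^2}\mu(d\theta)$, with $\mu$ a positive
measure. We use the following facts from \cite[Chapters 1 and 3]{SSV}. A function
$f$ is in $\cS$ exactly when $f(\sqrt q)$ is completely monotone in $q$. The class
is closed under products and dilations, and under mixtures and pointwise limits
when these are finite. If $h\ge0$ and the derivative of $h(\sqrt q)$ is completely
monotone, then $e^{-h}\in\cS$.

Thus $\cS$ contains $e^{-yr}$ for $y\ge0$, and hence $1/r$. It also contains
$e^{-\lambda_0g_1(-r)}$ for $\lambda_0\ge0$, because
\[
\frac d{dq}\,g_1(-\sqrt q)=\frac{1-e^{-\sqrt q}}{2\sqrt q}
=\frac12\int_0^1e^{-y\sqrt q}\,dy.
\]

We claim that $m(-r)/r\in\cS$ for each factor $m$ in \eqref{prod}. This is true of
$m=1$, and it is preserved by the first and third operations in \eqref{ops}. For
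the second, write
\begin{align*}
\frac{(m*\phi_\tau)(-r)}r
={}&\int_0^\infty m(-y)\,\frac{\phi_\tau(r-y)-\phi_\tau(r+y)}r\,dy\\
&+\int_0^\infty\{m(y)+m(-y)\}\,\frac{\phi_\tau(r+y)}r\,dy.
\end{align*}
By hypothesis $m(-y)$ is a mixture of functions $ye^{-\theta y^2}$. For such a
function the first integral equals
$(1+2\theta\tau)^{-3/2}\exp(-\theta r^2/(1+2\theta\tau))$. In the second integral,
$\phi_\tau(r+y)/r$ is a positive multiple of $e^{-r^2/2\tau}e^{-ry/\tau}/r$. So both
integrals are in $\cS$, which proves the claim.

Passing to the limit in \eqref{prod}, we find that $p(-r)/r^{d-1}\in\cS$. The
mixing measure has no atom at $\theta=0$, since $p$ is integrable. Hence the
negative part $\xi_t^-$ has the law of $Z\chi_d$, where $\chi_d$ is the length of a
standard Gaussian vector in $\R^d$ and $Z\ge0$ is independent of it. By
\eqref{bias}, $0\le-E\xi_t\le E\xi_t^-$. Therefore
\[
(E\xi_t)^2\le(EZ)^2(E\chi_d)^2\le\frac{(E\chi_d)^2}d\,E(\xi_t^-)^2\le(1-c_d)\,E\xi_t^2,
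\]
since $(E\chi_2)^2=\pi/2$ and $(E\chi_3)^2=8/\pi$. So $\var u_t\ge c_dE\xi_t^2$, which
gives \eqref{lb}.

To see that $c_d$ is exact, take $u=\sigma(w-\delta)$ with $w$ a standard Brownian
motion from $0$. Take Lebesgue exposure, and suppose that no events are observed.
In terms of $w$ the action is
\[
\half\int_0^T\dot w_s^2\,ds+\int_0^Te^{\sigma(w_s-\delta)}\,ds.
\]
Its value at $w=0$ is $Te^{-\sigma\delta}$, so its minimizer $w^*$ tends uniformly to
zero as $\sigma\to\infty$. Meanwhile the likelihood converges boundedly and almost
surely to $1\{\max w<\delta\}$. Let $\sigma\to\infty$ and then $\delta\downarrow0$. We
get
\[
\frac{\var u_t}{E(u_t-u^*_t)^2}=\frac{\var w_t}{E(w_t-w^*_t)^2}
\longrightarrow\frac{\var X}{EX^2},
\]
where $X$ has density proportional to \eqref{meander}. If $t=T$ then $X$ has the
law of $\sqrt t\,\chi_2$, and the limit is $c_2$. If $t$ is fixed and $T\to\infty$,
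then $X$ converges with its moments to $\sqrt t\,\chi_3$, and the limit tends to
$c_3$. \qed

\medskip\noindent
{\sc Remark.} Averaging over the data shows that \eqref{lb} also holds for
unconditional mean square errors. The claim that the constants are exact is for
the conditional statement.

\section{Two hidden factors.}\label{two}
One attraction of least-action filtering is that its differential equations can
be solved in higher dimensions. Our bounds do not carry over. They fail already
for a coordinate of a two-dimensional linear diffusion, with a strictly convex
action, and for typical data. The mechanism is the bias familiar from penalized
quasi-likelihood in mixed models \cite{BL}.

Let $u$ and $w$ now be independent centred stationary Ornstein--Uhlenbeck
processes, one slow and one fast, with covariances $e^{-|t-s|/\beta}$ and
$e^{-\beta|t-s|}$. We observe on $[0,T]$ a point process $N$ with intensity
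$x=e^{u+w}$. Let $(u^*,w^*)$ be the least-action path. Let $V_T$ be the variance of
the first coordinate at time $T$ in the second-order Gaussian approximation.

\begin{theorem}\label{fail}
There is a sequence of pairs $(\beta,T)$ along which, in probability under the
model,
\[
V_T\to0,\qquad\var(u_T\mid N)\to0,\qquad u^*_T-E(u_T\mid N)\to\half.
\]
\end{theorem}

\noindent{\sc Proof.} We let $\beta\to\infty$ and then $T\to\infty$; a diagonal
sequence gives the statement. Let $n$ be the number of events.

For fixed $T$, as $\beta\to\infty$, we have $\sup_s|u_s-u_T|\to0$ and, by the
ergodic theorem, $\int_0^Te^{w_s}ds\to Te^{1/2}$, both in probability. So $(u_T,n)$
converges in law to a pair in which $u_T$ is standard normal and $n$ is
conditionally Poisson with mean $Te^{u_T+1/2}$. In the iterated limit, therefore,
\begin{equation}
n/T-e^{u_T+1/2}\to0\quad\text{in probability.} \label{count}
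\end{equation}
Thus $\log((n+1)/T)-\half$ is a consistent estimator of $u_T$. Truncating it at a
large fixed level gives an estimator with arbitrarily small limiting mean square
error. Hence $E\var(u_T\mid N)\to0$, and $E(u_T\mid N)-u_T\to0$.

With $x^*=e^{u^*+w^*}$, the first-order conditions for the action are
\[
u^*_t=\int e^{-|t-s|/\beta}\{N(ds)-x^*_s\,ds\},\qquad
w^*_t=\int e^{-\beta|t-s|}\{N(ds)-x^*_s\,ds\}.
\]
They give $x^*\le e^{2n}$. Put $\Lambda=\int_0^Tx^*_s\,ds$ and $y=n-\Lambda$. In what
follows the implied constants depend only on $n$ and $T$, which is enough because
$n$ is tight for fixed $T$. The first equation gives $u^*_t=y+O(1/\beta)$
uniformly. The second shows that $w^*$ is bounded and that
$\int|w^*|=O(1/\beta)$. Hence
\[
\Lambda=Te^y+O(1/\beta),\qquad y+Te^y=n+O(1/\beta).
\]
Together with \eqref{count}, this shows that $u^*_T-u_T\to\half$ and
$\Lambda\to\infty$ in the iterated limit.

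Finally, $V_T$ is the least mean square error for estimating $u_T$ in the linear
model where $u+w$ is observed in white noise of precision $x^*_s$, with $x^*$ held
fixed. Average these observations with weights $x^*_s/\Lambda$. The noise
contributes $1/\Lambda$ to the mean square error, while $u_s-u_T$ and $w_s$
contribute $O(1/\beta)$. So $V_T\to0$. \qed

\section{Conclusions.}\label{conc}
Under (H1) and (H2), the variance computed by the least-action method also bounds
the error of the method, at each time and for all data. For a point process whose
log-intensity satisfies (H1), we have found the exact worst-case constants in that
bound, and the exact factor by which any other estimator of the log-intensity can
improve on the least-action path. With two hidden factors, the method can report a
vanishing variance around a wrong value.

Two questions are left open. The examples of Section \ref{sharp} use a
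time-varying exposure, and we do not know the best constants in Theorem
\ref{main} when the exposure and the drift are both constant. We have also not
treated non-linear dynamics.

\appendix
\section{Appendix}\label{app}
{\sc Proof of Proposition \ref{compare}.} By \eqref{sc},
$e^{-az}\ell''(s,u^*_s+z)$ is non-increasing in $z$ and $e^{bz}\ell''(s,u^*_s+z)$ is
non-decreasing. Integrating from $0$ to $z$, for either sign of $z$, gives
\[
\ell''(s,u^*_s)\,g_{-b}'(z)\le\partial_zR(s,z)\le\ell''(s,u^*_s)\,g_a'(z).
\]
Also $g_{-b}'\le g_0'\le g_a'$. So on any grid both $e^{-R_j}$ and
$e^{-\lambda_jg_0}$ lie between $e^{-\lambda_jg_a}$ and $e^{-\lambda_jg_{-b}}$ in the
order $\preceq$. The operations \eqref{ops} preserve this order, so the densities
\eqref{prod} are ordered in the same way. So are their limits, which proves the
first assertion.

The coupling is of the kind introduced by Holley \cite{holley}, and for a chain it
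can be written down. In each of the four grid models, the grid values form a
Markov chain in increasing time. Given $\xi_{s_{j-1}}=z$, the density of
$\xi_{s_j}$ is proportional to
\[
\phi_\tau(y-cz)\,e^{-R_j(y)}\,m(y),
\]
where $m$ is the factor built from the grid points after $s_j$. The first factor
increases with $z$ in the order $\preceq$, and the other two are ordered between
the models as above. The initial laws are ordered too, or are all the point mass
at zero. Generate the four chains by applying their conditional quantile functions
to one sequence of independent uniform variables. By induction, the required
inequalities hold at every grid point.

Between adjacent grid points, each process is a bridge of the prior. Such a bridge
is a combination of its endpoints with non-negative coefficients, plus an
independent Gaussian process. Using the same Gaussian process in all four models
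extends the inequalities to all times. If $b=0$, the construction gives
$\overline\xi=G$.

As the mesh tends to zero the four marginal laws converge, so the joint laws are
tight on $C[0,T]^4$. The required relations define a closed set, and any limit
point is a coupling with the stated properties. \qed

\medskip\noindent
{\sc Proof of \eqref{elem}.} At $z=-r$ we have
\[
k=\frac{1-e^{-r}}r,\qquad k'=\frac{1-(1+r)e^{-r}}{r^2},\qquad
k''=\frac{2-(2+2r+r^2)e^{-r}}{r^3}.
\]
Hence
\[
kk'-\half k''=r^{-3}e^{-r}\bigl\{(1+r)e^{-r}-1+\half r^2\bigr\}.
\]
The expression in braces vanishes at $0$ and has derivative $r(1-e^{-r})\ge0$. This
proves the first inequality.

For the second, subtract the right side from the left and multiply by
$r^2(r+2)e^r$. The result is
\begin{equation}
(r-2)e^r+(r+2)\Bigl\{1+r-\frac r2\cdot\frac r{1-e^{-r}}\Bigr\}. \label{diff}
\end{equation}
Since $y\coth y\le1+y^2/3$,
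\[
\frac r{1-e^{-r}}=\frac r2+\frac r2\coth\frac r2\le1+\frac r2+\frac{r^2}{12}.
\]
So the second term of \eqref{diff} is at least $2+2r-r^3/3-r^4/24$. The first term
is
\[
\sum_{n\ge0}\frac{(n-2)r^n}{n!}\ge-2-r+\frac{r^3}6+\frac{r^4}{12}+\frac{r^5}{40}.
\]
Thus \eqref{diff} is at least $r(1-r^2/6+r^4/40)$. This is positive, because the
quadratic in $r^2$ has negative discriminant. \qed

\end{document}
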